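# Reliable Decisions with Multi-Threshold Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic forecast lets a decision maker estimate the loss of a decision rule without labels. Sahoo, Zhao, Chen and Ermon (2021) state that threshold calibration is necessary and sufficient for this estimate to be exact for every threshold rule under every threshold loss. We show that both directions fail in general, and we replace the statement with an exact characterization that covers arbitrary calibration groups, decision rules and bounded left-continuous losses. For losses with $k$ thresholds, the weakest group calibration that works is *$k$-threshold calibration*, whatever the number of actions. The original guarantee requires $k=2$. Threshold calibration delivers it only for forecasters on which it already amounts to distribution calibration. We also give sharp quantitative bounds. With costs in $[0,1]$, the worst error in predicted loss under exact threshold calibration is $1/4$, whereas under 2-threshold calibration error $\epsilon$ it is $\Theta(\epsilon^{1/3})$.

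## 1 Introduction

The users of a forecast want to know what a policy will cost before they adopt it. Suppose that a hospital books a procedure whenever a patient is sufficiently likely to leave within one day, while its costs depend on whether the bed is free within three days. The hospital can compute the average loss of this rule under the forecasts. The distance between this number and the true average loss is the **reliability gap**.

Sahoo et al. [12] introduced threshold calibration to close this gap. Their main result (Theorem 1 there) states that a forecaster is threshold-calibrated if and only if the gap vanishes for every threshold rule and every threshold loss. They leave multiple thresholds and multiple actions to future work.

However, their proof uses the same threshold in the rule and in the loss, and this restriction matters. Table 1 describes a threshold-calibrated forecaster. Consider the rule that predicts $Y\le 3$ exactly when $h[x](1)\ge 1/8$. The forecasts put its error rate at $1/2$, but its true error rate is $3/4$.

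| Input | $h[x](1)$ | $h[x](2)$ | $h[x](3)$ | $h[x](Y)$ is uniform on |
|---|---|---|---|---|
| $x_1$ | 1/16 | 3/16 | 1/4 | $(0,1/4)\cup(3/4,1)$ |
| $x_2$ | 1/8 | 3/16 | 1/4 | $(1/4,3/4)$ |
| $x_3$ | 1/16 | 3/16 | 3/4 | $(1/4,3/4)$ |
| $x_4$ | 1/8 | 3/16 | 3/4 | $(0,1/4)\cup(3/4,1)$ |

Table 1: Four equally likely inputs with piecewise linear CDFs on $(0,4)$. Every set $\{x:h[x](t)\le\alpha\}$ contains the two patterns of the last column equally often.

We determine which calibration conditions decision makers actually need. First, we characterize when calibration on a collection of groups guarantees a zero gap (Theorem 1). This settles the case of multiple thresholds and actions (Theorem 2). Second, we identify the forecasters for which the original equivalence is true (Theorem 3). Third, we bound the gap under approximate calibration and prove that the bounds are sharp (Theorems 4 and 5). Finally, we adapt iterative recalibration so that it controls the gap directly (Theorem 6).

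## 2 Preliminaries

### 2.1 Notation and Forecasting Setup

Let $X\in\mathcal X$ be an input and let $Y$ be a label in an open interval $\mathcal Y\subseteq\mathbb R$. A forecaster $h$ measurably assigns a CDF $h[x]$ on $\mathcal Y$ to each input. We assume that $h[x]$ is continuous and strictly increasing, with inverse $q_x:(0,1)\to\mathcal Y$. The true conditional law $h^*[x]$ is unrestricted. We write

$$U_t=h[X](t),\qquad Z=h[X](Y),\qquad S_t=\mathbb I(Y\le t)-U_t=\mathbb I(Z\le U_t)-U_t .$$

A *group* is a measurable set $G\subseteq\mathcal X$, which we identify with the event $\{X\in G\}$.

### 2.2 Decision-Making

A *rule* $\delta$ is a measurable map from inputs to actions. A *loss* $\ell(x,y,a)$ is bounded, measurable and left-continuous in $y$.

**Definition 1** (Reliability Gap [12]). *Let $\tilde Y$ have law $h[X]$ given $X$. Then*

$$\gamma(\delta,\ell)=\big|\mathbb E\,\ell(X,Y,\delta(X))-\mathbb E\,\ell(X,\tilde Y,\delta(X))\big|.$$

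### 2.3 Multi-Threshold Decisions

A *$k$-threshold loss* has finitely many actions $0,1,\dots$ and the form $\ell(y,a)=b_a+\sum_{j=1}^k w_{a,j}\mathbb I(y\le t_j)$. It is *normalized* if $\sum_j|w_{a,j}|\le1$ for every $a$. Its gap is

$$\gamma(\delta,\ell)=\Big|\sum_{a,j}w_{a,j}\,\mathbb E[\mathbb I(\delta=a)S_{t_j}]\Big|.\tag{1}$$

A rule *reads* the points $s_1,\dots,s_k$ if it is a measurable function of $U_{s_1},\dots,U_{s_k}$. The *Bayes rule* minimizes the forecasted loss, with ties going to the largest action. It reads the thresholds of the loss.

As in [12], a *threshold loss* has one threshold and two actions, and a *threshold rule* is $\mathbb I(U_s\le\alpha)$ or $\mathbb I(U_s\ge\alpha)$. A threshold loss with costs in $[0,1]$ is normalized. We call $h$ **reliable** if every threshold rule has zero gap under every threshold loss.

## 3 Reliable Decision-Making with Multi-Threshold Calibration

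### 3.1 Problem Setup

A decision maker knows $h$ and the law of $X$, but not $h^*$. The provider of $h$ certifies a calibration property. We say that property A **guarantees** property B if, for the given $h$ and law of $X$, every $h^*$ that satisfies A also satisfies B.

**Definition 2** (Group Calibration). *Let $D_G(c)=\Pr[Z\le c,\ G]-c\Pr[G]$. The forecaster is calibrated on a collection of groups $\mathcal G$ if $D_G(c)=0$ for all $G\in\mathcal G$ and $c\in[0,1]$.*

Let $V(\mathcal G)$ be the closed linear span of the indicators of these groups in $L^1$ of the law of $X$. This space determines what the certificate says about any decision problem. All proofs are in the appendices.

**Theorem 1.** *Let $\mathcal G$ be a collection of groups, $\delta$ a rule and $\ell$ a loss. Put $L_c(x)=\ell(x,q_x(c),\delta(x))$. Calibration on $\mathcal G$ guarantees $\gamma(\delta,\ell)=0$ if and only if*

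$$L_c-L_{c'}\in V(\mathcal G)\qquad\text{for all }c,c'\in(0,1).$$

Here $L_c$ is the loss incurred when the label falls at the forecasted $c$-quantile. If the condition fails, we can move probability between quantile levels in a way that changes the loss but is invisible to every group.

### 3.2 Multi-Threshold Calibration

**Definition 3** ($k$-Threshold Calibration). *The forecaster is $k$-threshold calibrated if it is calibrated on*

$$\mathcal T_k=\big\{\{U_{t_1}\le\alpha_1,\dots,U_{t_k}\le\alpha_k\}: t_j\in\mathcal Y,\ \alpha_j\in[0,1]\big\}.$$

The case $k=1$ is the threshold calibration of [12]. We write $V_k=V(\mathcal T_k)$. Our main result shows that $k$-threshold calibration suffices for $k$-threshold decisions, and that every other group calibration that suffices must imply it.

**Theorem 2.** *Fix $k\ge1$ and a collection of groups $\mathcal G$. For each property below, calibration on $\mathcal G$ guarantees that property if and only if $V_k\subseteq V(\mathcal G)$.*

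- *(a) The forecaster is $k$-threshold calibrated.*
- *(b) The Bayes rule of every two-action $k$-threshold loss has zero gap under that loss.*
- *(c) Under every $k$-threshold loss, with any number of actions, every rule that reads its thresholds has zero gap.*
- *(d) Under every loss $\ell(y,a)$, every rule that reads $k-1$ points has zero gap.*
- *(e) (For $k=2$.) The forecaster is reliable.*

For $k=1$ and $\mathcal G=\mathcal T_1$, part (c) contains the valid portion of Theorem 1 of [12], namely sufficiency when the rule and the loss share their threshold. Part (e) shows that the full guarantee requires 2-threshold calibration. By (d), that condition then covers every loss $\ell(y,a)$. Parts (b) and (c) show that extra actions require no extra calibration. Extra thresholds do, since the hierarchy is strict (Appendix B.2).

### 3.3 Comparison to Existing Calibration Definitions

Average calibration [8] is calibration on $\{\mathcal X\}$. Distribution calibration [13] is calibration on the $\sigma$-algebra generated by $h[X]$. Threshold calibration was proposed as a middle ground between them. The next result shows that it guarantees reliability only where it coincides with the stronger notion.

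**Theorem 3.** *For every forecaster and law of $X$, the following are equivalent.*

- *(a) Threshold calibration guarantees reliability.*
- *(b) Threshold calibration guarantees distribution calibration.*
- *(c) $V_1=V_2$.*

*They imply*

- *(d) Reliability guarantees threshold calibration.*

*If the forecasts have densities that are bounded away from zero on compact subsets of $\mathcal Y$, uniformly in $x$, then (d) is equivalent to (a)–(c). All four statements hold when the forecasts belong to one location-scale family on $\mathbb R$.*

Thus the equivalence in [12] is true for Gaussian forecasters, and Table 1 shows that it is false for four-bin histograms. Under the density condition, when (c) fails, no other choice of groups can be equivalent to reliability. Indeed, by Theorem 2 such groups would guarantee threshold calibration, which would give (d).

### 3.4 Reliability Gap under Approximate Calibration

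**Definition 4** (Calibration Errors). *Let $e(G)=\int_0^1|D_G(c)|\,dc$. Define*

$$\epsilon_k=\sup_{G\in\mathcal T_k}e(G),\qquad \mathrm{TCE}=\sup_{G\in\mathcal T_1}\Big(\frac{e(G)}{\Pr[G]}+\frac{e(G^c)}{\Pr[G^c]}\Big),$$

*omitting terms with a zero denominator.*

The second quantity is the maximum threshold calibration error of [12]. Since $\epsilon_1\le\mathrm{TCE}$, the upper bounds below also hold with TCE in place of $\epsilon_1$.

**Theorem 4.** *Let $\ell$ be a normalized threshold loss, let $\delta$ be a threshold rule, and let $p=\Pr[\delta=1]$. Then*

$$\gamma(\delta,\ell)\le p(1-p)+18\,\epsilon_1^{1/3}\qquad\text{and}\qquad\gamma(\delta,\ell)\le10\,\epsilon_2^{1/3}.$$

*If $\delta$ and $\ell$ use the same threshold, then $\gamma(\delta,\ell)\le8\,\epsilon_1^{1/3}$.*

The first bound comes from writing $S_t=W-Z$, where $W$ is $Z-U_t$ modulo one. Threshold calibration makes $Z$ independent of the action. It also makes $W$ uniform, which limits the covariance of $W$ with the action. Neither the term $p(1-p)$ nor the exponent $1/3$ in the last two bounds can be improved.

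**Theorem 5.** *Let $\epsilon\in(0,1)$. There are forecasters and data distributions with each of the following properties.*

- *(a) For any given rational $p\in(0,1)$, the forecasts are four-bin histograms, $\mathrm{TCE}=0$, and a threshold rule with $\Pr[\delta=1]=p$ has gap $p(1-p)$ under a 0–1 threshold loss.*
- *(b) The forecasts are Gaussian, $\mathrm{TCE}\le\epsilon$, and a threshold rule has gap $(1-\epsilon)/4$ under a 0–1 threshold loss.*
- *(c) The forecasts are Gaussian, $\mathrm{TCE}\le\epsilon$, $\epsilon_k\le\epsilon$ for all $k$, and the Bayes rule of a normalized threshold loss has gap at least $\epsilon^{1/3}/22$.*
- *(d) The forecaster is reliable and average-calibrated, yet $\mathrm{TCE}\ge1/2-\epsilon$. No average-calibrated forecaster has $\mathrm{TCE}>1/2$.*

Part (b) concerns one of the two model families in the experiments of [12]. For Gaussian forecasts, zero TCE gives zero gap by Theorem 3, but an arbitrarily small positive TCE permits a gap arbitrarily close to $1/4$.

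## 4 Achieving Multi-Threshold Calibration

The recalibration procedure of [12] splits the inputs according to the action of a rule. Theorem 2 indicates that it should also split them according to the forecast at the threshold of the loss.

Let $\Delta$ be any collection of measurable maps from CDFs to finite action sets, and let $m=\lceil1/\epsilon\rceil$. A rule $\delta\in\Delta$ and one threshold $t_a$ per action define cells and a *violation*,

$$C_{a,i}=\Big\{\delta(h[X])=a,\ \tfrac{i-1}m<U_{t_a}\le\tfrac im\Big\},\qquad v=\sum_{a,i}\sup_c|D_{C_{a,i}}(c)|.$$

Both are computed from the current forecaster.

---
**Algorithm 1:** Multi-Threshold Recalibration

1. **Input:** a forecaster $h$, a collection $\Delta$ and a tolerance $\epsilon>0$.
2. Find $\delta\in\Delta$ and $(t_a)$ with violation $v>\epsilon$. If there are none, **return** $h$.
3. For each cell $C$ of positive probability, let $\phi_C(c)=\Pr[Z\le c\mid C]$.
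4. For $x$ in such a cell $C$, replace $h[x]$ by $(h[x]+\phi_C\circ h[x])/2$. Go to step 2.
---

**Theorem 6.** *Suppose that $K=\mathbb E\,\mathrm{KL}(h^*[X]\,\|\,h[X])$ is finite. Algorithm 1 makes at most $K/\epsilon^2$ updates, each of which decreases this divergence. For every $\delta\in\Delta$, its output satisfies $\sum_a e(\{\delta=a\})\le\epsilon$, and $\gamma(\delta,\ell)\le2\epsilon$ for every $k$ and every normalized $k$-threshold loss.*

The bound does not depend on the number of actions or thresholds. Including the indicators of $\mathcal T_k$ in $\Delta$ gives $\epsilon_k\le\epsilon$. The proof is a standard potential argument in the style of [5], using the log loss. We weight groups by their probability because the procedure of [12], which uses the unweighted TCE, need not terminate (Appendix B.3).

## 5 Related Work

**Forecasting and Decision Making.** Zhao et al. [14] define decision calibration for classification and show that it becomes distribution calibration when all decision makers are included. Marx et al. [9] treat these notions as distribution matching. For finite outcomes, Derr et al. [2] give conditions under which calibration given every elicitable binary property implies distribution calibration, a result related in spirit to Theorem 2(b). Rossellini et al. [11] prove guarantees for threshold decisions based on scalar predictions. Our question is which constraints on the law of $Z$, the quantity that regression recalibration adjusts, force accurate loss estimates.

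**Calibration.** The closest work after [12] is by Gneiting and Resin [4], whose hierarchy is extended in [10]. They call the notion of [12] *strong* threshold calibration, to distinguish it from the condition $\Pr[Y\le t\mid U_t]=U_t$ of Henzi et al. [6]. Their Proposition 2.17(b) separates the two. This already rules out necessity in [12] if the rule and the loss must share a threshold. Their Proposition 2.17(a) uses four partially overlapping CDFs to separate the strong notion from distribution calibration. Table 1 uses that device together with the classical construction of pairwise independent variables. To our knowledge, the characterizations and sharp bounds in Theorems 1–5 are new.

**Multicalibration.** Algorithm 1 combines the audit-and-correct scheme of Hébert-Johnson et al. [5] with the recalibration map of Kuleshov et al. [8], as does the algorithm of [12]. Viewing group guarantees through a linear space of weights is familiar from conformal prediction [3].

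## 6 Limitations and Societal Impact

Our results are stated for population distributions, and we prove no sample complexity bound. We assume continuous, strictly increasing forecasts on a common interval. Theorem 6 needs a finite divergence and does not bound the cost of finding a violation. Necessity in Theorem 2 concerns what a certificate guarantees, so a particular label distribution may have zero gap without satisfying the certificate. Finally, a small gap concerns the average loss and gives no assurance to an individual affected by a decision.

## 7 Conclusion

Among group calibration conditions, $k$-threshold calibration is the weakest that guarantees exact loss estimates for $k$-threshold decisions. A provider whose users may pair any threshold rule with any threshold loss should therefore check pairs of thresholds. Checking one threshold at a time can leave an error rate misestimated by 25 percentage points.

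# A Proofs

For a closed subspace $V\subseteq L^1$, write $\sigma\perp V$ if $\sigma:\mathcal X\to[-1,1]$ is measurable and $\mathbb E[\sigma f]=0$ for all $f\in V$. We use three standard facts.

- **(F1)** By the Hahn–Banach theorem, $f\in V$ if and only if $\mathbb E[\sigma f]=0$ for every $\sigma\perp V$.
- **(F2)** By the $\pi$–$\lambda$ theorem [7], if $V$ contains the indicators of an intersection-closed collection that includes $\mathcal X$, then it contains every bounded function measurable for the generated $\sigma$-algebra. In particular, $V_k$ contains every bounded measurable function of $k$ CDF values.
- **(F3)** (Cramér–Wold [1].) Suppose that a finite signed measure on $\mathbb R^d$ vanishes on $\{u:\langle w,u\rangle\le\theta\}$ for all $\theta$ and all $w$ in a set whose real multiples are dense. Then it is zero, because its continuous Fourier transform vanishes on a dense set.

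## A.1 Proof of Theorem 1

*Sufficiency.* By linearity and $L^1$ continuity, calibration on $\mathcal G$ gives

$$\mathbb E[f(X)\mathbb I(a<Z\le b)]=(b-a)\,\mathbb E f(X)\qquad\text{for all }f\in V(\mathcal G),\ 0\le a<b\le1.\tag{2}$$

Put $M_c=L_c-L_{1/2}\in V(\mathcal G)$ for $c\in(0,1)$, and $M_0=0$. Let $r_n(c)=i/n$ for $c\in(i/n,(i+1)/n]$. By (2),

$$\mathbb E M_{r_n(Z)}(X)=\frac1n\sum_{i=0}^{n-1}\mathbb E M_{i/n}(X)=\mathbb E\int_0^1M_{r_n(c)}(X)\,dc .$$

The map $c\mapsto M_c(x)$ is left-continuous on $(0,1)$, and $r_n(c)\to c$ from the left. Bounded convergence gives $\mathbb E L_Z(X)=\mathbb E\int_0^1L_c(X)\,dc$. The two sides are the true and the forecasted loss.

*Necessity.* Take $\sigma\perp V(\mathcal G)$ and a measurable $f:(0,1)\to[-1,1]$ with integral zero. Given $X=x$, let $Z$ have density $1+\sigma(x)f(c)$, and set $Y=q_X(Z)$. Then $h$ is calibrated on $\mathcal G$, so

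$$0=\gamma(\delta,\ell)=\Big|\int_0^1f(c)\,\mathbb E[\sigma L_c]\,dc\Big|.$$

Since $f$ is arbitrary, $c\mapsto\mathbb E[\sigma L_c]$ is constant almost everywhere. It is left-continuous, so it is constant. Now apply (F1). ∎

## A.2 Proof of Theorem 2

Write $V=V(\mathcal G)$.

*The inclusion is sufficient.* Suppose $V_k\subseteq V$. Then (a) follows from (2). In (c),

$$L_c=b_\delta+\sum_jw_{\delta,j}\mathbb I(c\le U_{t_j})$$

is a bounded function of $k$ CDF values, so (F2) and Theorem 1 apply. Property (b) is a special case of (c).

For (d), first take $\ell=\mathbb I(a\in A)\mathbb I(y\le t)$, where $A$ is a measurable set of actions. Again $L_c$ depends on $k$ CDF values, so the gap is zero. Varying $A$ and $t$ shows that $(\delta(X),Y)$ and $(\delta(X),\tilde Y)$ have the same law. This gives (d), and (e) is a special case.

*Necessity for (d) and (e).* Take $G\in\mathcal T_{k-1}$, where $\mathcal T_0=\{\mathcal X\}$. Let $\delta=\mathbb I_G$ and $\ell(y,a)=a\,\mathbb I(y\le t)$. For $k=2$, these are a threshold rule and a threshold loss. Here $L_c=\mathbb I_G\mathbb I(U_t\ge c)$, and Theorem 1 gives $L_c-L_{c'}\in V$.

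Since $U_t<1$, letting $c'\uparrow1$ gives $L_c\in V$. Letting $c\downarrow\beta$ gives $\mathbb I_G\mathbb I(U_t>\beta)\in V$ for every $\beta\in[0,1)$. The case $\beta=0$ is $\mathbb I_G\in V$. Subtracting, $\mathbb I_G\mathbb I(U_t\le\beta)\in V$ for all $\beta\in[0,1]$. Hence $V_k\subseteq V$.

*Necessity for (a), (b) and (c).* Property (c) implies (b). So does (a), by sufficiency applied to $\mathcal T_k$. It therefore suffices to treat (b).

Fix $t_1,\dots,t_k$ and put $\mathbf U=(U_{t_1},\dots,U_{t_k})$. The loss

$$\ell(y,a)=a\Big(\sum_jw_j\mathbb I(y\le t_j)-\theta\Big),\qquad a\in\{0,1\},$$

has Bayes rule $\mathbb I_H$, where $H=\{\langle w,\mathbf U\rangle\le\theta\}$. Letting $c\downarrow0$ and $c'\uparrow1$ in Theorem 1 gives $(\sum_jw_j)\mathbb I_H\in V$.

For $\sigma\perp V$, the signed measure $A\mapsto\mathbb E[\sigma\mathbb I(\mathbf U\in A)]$ thus vanishes on every half-space with $\sum_jw_j\ne0$. It is zero by (F3). By (F1), $V_k\subseteq V$. ∎

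## A.3 Proof of Theorem 3

Clearly $V_1\subseteq V_2$. Theorem 2(e) then gives (a)⇔(c). It also gives (b)⇒(a), since distribution calibration includes 2-threshold calibration.

*(c)⇒(b).* Multiplication by $\mathbb I(U_t\le\alpha)$ is continuous on $L^1$ and maps $V_1$ into $V_2=V_1$. By induction, $V_1$ contains the indicators of $\bigcup_k\mathcal T_k$. By (F2), it contains the indicator of every $h[X]$-measurable group. Now (2) gives (b).

*(c)⇒(d).* Reliability gives $\mathbb E[\mathbb I_GS_t]=0$ for all $G\in\mathcal T_1$ and all $t$. By the previous paragraph, this extends to all $h[X]$-measurable groups. Thus $h[X]$ is the conditional CDF of $Y$ given $h[X]$, and $Z$ is uniform given $h[X]$.

*(d)⇒(c) under the density condition.* Take $\sigma\perp V_1$ and a continuously differentiable $\psi$ with compact support in $\mathcal Y$. For small $\eta>0$,

$$h^*[x]=h[x]+\eta\,\sigma(x)\psi$$

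is a CDF for every $x$. Under this law, $\mathbb E[S_t\mid X]=\eta\sigma(X)\psi(t)$, so $h$ is reliable by (1) and (F2). By (d), it is threshold-calibrated. Since $\Pr[Z\le c\mid X]-c=\eta\sigma(X)\psi(q_X(c))$, we obtain

$$\mathbb E[\sigma\,\mathbb I_G\,\psi(q_X(c))]=0\qquad\text{for all }G\in\mathcal T_1,\ c\in(0,1).$$

Let $\psi$ converge boundedly and pointwise on $\mathcal Y$ to $\mathbb I(\cdot\ge t)$. Because $q_X(c)\ge t$ is equivalent to $U_t\le c$, we get $\sigma\perp V_2$. By (F1), $V_2\subseteq V_1$.

*Location-scale families.* Write $h[x](y)=F_0(a(x)y+b(x))$. If $\sigma\perp V_1$, the signed measure $A\mapsto\mathbb E[\sigma\mathbb I((a(X),b(X))\in A)]$ vanishes on all half-planes $\{ta+b\le\theta\}$. It is zero by (F3). Hence $\sigma\perp V_2$, and (c) holds. ∎

## A.4 Proof of Theorem 4

The quantity $e(G)$ is a seminorm of $\mathbb I_G$ that is continuous in $L^1$. By inclusion–exclusion and limits, all intervals $I,I'$ satisfy

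$$e(\{U_t\in I\})\le2\epsilon_1,\qquad e(\{U_s\in I',\,U_t\in I\})\le4\epsilon_2.\tag{3}$$

**Lemma 1.** *If $e(G\cap\{U_t\in I\})\le\eta$ for every interval $I$, then $|\mathbb E[\mathbb I_GS_t]|\le3\eta^{1/3}$.*

*Proof.* It suffices to treat $0<\eta\le1$. Let $G_i=G\cap\{(i-1)/m<U_t\le i/m\}$ and $p_i=\Pr[G_i]$. On $G_i$,

$$\mathbb I(Z\le\tfrac{i-1}m)-\tfrac im\le S_t\le\mathbb I(Z\le\tfrac im)-\tfrac{i-1}m .$$

Therefore

$$|\mathbb E[\mathbb I_{G_i}S_t]|\le\sup_c|D_{G_i}(c)|+p_i/m.\tag{4}$$

The function $D_{G_i}$ vanishes at $0$ and $1$, and $D_{G_i}(c)+p_ic$ is nondecreasing. If $D_{G_i}(c_0)=d>0$, then $D_{G_i}(c)\ge d-p_i(c-c_0)$ for $c\ge c_0$. This forces $c_0+d/p_i\le1$ and $e(G_i)\ge d^2/(2p_i)$. A negative value is handled in the same way to the left of $c_0$. Hence $\sup_c|D_{G_i}|\le\sqrt{2p_i\eta}$.

Summing (4) and using Cauchy–Schwarz gives the bound $\sqrt{2m\eta}+1/m$. Take $m=\lceil\eta^{-1/3}\rceil\le2\eta^{-1/3}$. ∎

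Let $t$ be the threshold of the loss. Apply Lemma 1 to $\{\delta=0\}$ and $\{\delta=1\}$. By (1) and (3), $\gamma\le6(4\epsilon_2)^{1/3}\le10\epsilon_2^{1/3}$. If the rule also uses $t$, then $\gamma\le6(2\epsilon_1)^{1/3}\le8\epsilon_1^{1/3}$.

For the remaining bound, take any $\epsilon\in(0,1]$ with $\epsilon\ge\epsilon_1$, and write $B=\delta(X)$. The weight in (1) is

$$w_1B+w_0(1-B)=(w_1-w_0)(B-p)+pw_1+(1-p)w_0 .$$

Together with Lemma 1 for $G=\mathcal X$, this gives

$$\gamma\le2|\mathbb E[(B-p)S_t]|+4\epsilon^{1/3}.\tag{5}$$

Let $W=S_t+Z\in(0,1]$, which equals $Z-U_t$ modulo one. Define $f(w)=(w-1+p)_+-pw$ on $[0,1]$. It vanishes at both endpoints, its periodic extension is 1-Lipschitz, and $\int_0^1f=-p(1-p)/2$. Pointwise,

$$(B-p)W\le f(W)+(1-p)B=f(Z-U_t)+(1-p)B.\tag{6}$$

For a 1-Lipschitz function $g$, integration by parts gives $|\mathbb E[\mathbb I_Gg(Z)]-\Pr[G]\int_0^1g|\le e(G)$. Apply this to $g(z)=f(z-i/m)$ on each group $\{(i-1)/m<U_t\le i/m\}$, with $m=\lceil\epsilon^{-1/3}\rceil$. By (3),

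$$\mathbb Ef(Z-U_t)\le-\frac{p(1-p)}2+\frac1m+2m\epsilon\le-\frac{p(1-p)}2+5\epsilon^{1/3}.$$

Applying it to $g(z)=z$ on $\{B=0\}$ and $\{B=1\}$ gives $|\mathbb E[(B-p)Z]|\le2\epsilon$. With (6) and $S_t=W-Z$, we conclude that

$$\mathbb E[(B-p)S_t]\le p(1-p)/2+7\epsilon^{1/3}.$$

The same argument for $1-B$ bounds the negative of the left side. Substitute into (5) and let $\epsilon\downarrow\epsilon_1$. ∎

## A.5 Proof of Theorem 6

While the divergence is finite, $Z$ has a density on each cell. The updated forecasts are therefore continuous and strictly increasing. On a cell $C$, the likelihood ratio of the new forecast to the old one at $Y$ is $(1+\phi_C'(Z))/2$. The divergence decreases by

$$\mathbb E\log\frac{1+\phi_C'(Z)}2\ \ge\ \frac12\sum_C\Pr[C]\int_0^1\phi_C'\log\phi_C'\ \ge\ \sum_C\Pr[C]\sup_c|\phi_C(c)-c|^2\ \ge\ v^2>\epsilon^2 .$$

These steps use concavity of the logarithm, Pinsker's inequality and Jensen's inequality, in that order. The divergence is nonnegative, so there are at most $K/\epsilon^2$ updates.

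At termination, every violation is at most $\epsilon$. Subadditivity gives $\sum_ae(\{\delta=a\})\le\epsilon$. Given a normalized loss, let $t_a$ maximize $|\mathbb E[\mathbb I(\delta=a)S_t]|$ among its thresholds. By (1) and (4),

$$\gamma\le\sum_a|\mathbb E[\mathbb I(\delta=a)S_{t_a}]|\le\epsilon+1/m\le2\epsilon.\qquad∎$$

# B Counterexamples

## B.1 Proof of Theorem 5

In (a)–(c), $U$ is uniform on the points $u_i=(i-\frac12)/m$, $i=1,\dots,m$. We specify the law of $(X,Z)$ and set $Y=q_X(Z)$. The 0–1 loss at $t$ is $\mathbb I(a\ne\mathbb I(y\le t))$, and $\Phi$ is the standard normal CDF.

**(a)** Write $p=r/m$. Let $Z$ be uniform and independent of $U$. Set

$$W=Z-U+\mathbb I(Z\le U),\qquad B=\mathbb I(W>1-p).$$

Then $W$ is uniform. Given $Z$, exactly $r$ of the $m$ possible values of $W$ exceed $1-p$. Hence $B$ is also independent of $Z$, and $\Pr[B=1]=p$.

Take $X=(B,U)$ and $\mathcal Y=(0,4)$. Let $h[X]$ linearly interpolate the values

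$$0,\quad\frac{2-B}{8m},\quad\frac3{8m},\quad U,\quad1$$

at $0,1,2,3,4$. Every CDF value is a function of $B$ alone or of $U$ alone, so $\mathrm{TCE}=0$. The threshold rule $\mathbb I(U_1\le1/(8m))$ equals $B$. Since $S_3=W-Z$, we have $\mathbb ES_3=0$ and

$$\mathbb E[BS_3]=\frac{1-(1-p)^2}2-\frac p2=\frac{p(1-p)}2 .$$

By (1), the gap under the 0–1 loss at $3$ is $p(1-p)$. Table 1 is the case $m=2$.

**(b)** We hide the bit $B$ at many different scales, so that each threshold group detects only a few of them. Take $(U,Z,B)$ as in (a), with $p=1/2$ and an even $m\ge24/\epsilon^2$. Put $A=\Phi^{-1}(U)$, with values $a_1<\dots<a_m$. Let $g$ be their minimum spacing, let $R=a_m-a_1$, and fix $0<\rho<g/(4R)$.

Draw $J$ independently and uniformly from $\{1,\dots,m\}$, and put $\xi=(1-2B)\rho^J$. For $X=(\xi,A)$, define

$$h[X](y)=\Phi\big((1-y)(a_1-2+\xi)+yA\big).$$

This is a Gaussian CDF throughout the rectangle $[-1,1]\times[a_1,a_m]$. We have $U_1=U$ and $B=\mathbb I(U_0\le\Phi(a_1-2))$. As in (a), this rule has gap $1/4$ under the 0–1 loss at $1$.

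Every nontrivial group in $\mathcal T_1$ has the form $G=\{yA+(1-y)\xi\le\theta\}$. Condition on $J=j$ and put $r_j=|1-y|\rho^j$. There are three cases.

1. Suppose $r_j<|y|g/2$. At most one $a_i$ satisfies $|ya_i-\theta|\le r_j$. So $G$ differs from $\{yA\le\theta\}$, which is independent of $Z$, with conditional probability at most $1/m$.
2. Suppose $r_j>2|y|R$. Membership in $G$ depends only on $B$, and is thus independent of $Z$, unless $r_j$ or $-r_j$ lies in the interval $\{\theta-ya:a_1\le a\le a_m\}$. That interval has length $|y|R$. The numbers $\pm r_j$ in this case are pairwise more than $|y|R$ apart, so at most one $j$ is exceptional.
3. Otherwise $|y|g/2\le r_j\le2|y|R$. By the choice of $\rho$, this holds for at most one $j$.

Averaging over $J$ gives $\sup_c|D_G(c)|\le3/m$. Also $D_{G^c}=-D_G$.

Finally, with probability $\epsilon$, replace $X$ by a uniformly chosen corner of the rectangle and draw $Y$ from its forecast. This multiplies the gap and every $D_G$ by $1-\epsilon$. A half-plane that meets the rectangle contains a corner, so it now has probability at least $\epsilon/4$. Hence $\mathrm{TCE}\le24/(m\epsilon)\le\epsilon$.

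**(c)** Let $m$ be the smallest multiple of four with $m^3\ge2/\epsilon$, so that $m\le5.5\,\epsilon^{-1/3}$. Take $X=U$ and $h[X](y)=\Phi(y+\Phi^{-1}(U))$. Define

$$\tau_i(c)=\Big(\frac1{2m}-|c-u_i|\Big)_+\qquad\text{for }m/4\le i\le3m/4,$$

and $\tau_i=0$ for all other $i$. Set

$$\Pr[Z\le c\mid U=u_i]=c+\tau_i(c)-\tau_{i-1}(c).$$

This is a CDF, since the tents are 1-Lipschitz and their supports have disjoint interiors.

For every $k$, each nonempty group in $\mathcal T_k$ equals $G=\{U\le u_j\}$ for some $j$. Telescoping gives $D_G=\tau_j/m=-D_{G^c}$. This vanishes unless $\Pr[G]\in[1/4,3/4]$, in which case $e(G)=1/(4m^3)$. Therefore $\epsilon_k\le\mathrm{TCE}\le2/m^3\le\epsilon$.

Take $\ell(y,0)=\mathbb I(y\le0)$ and $\ell(y,1)=3/4$. The Bayes rule chooses $0$ exactly when $U<3/4$. Since $\mathbb E[S_0\mid U=u_i]=\tau_i(u_i)$, its gap is

$$\frac{m/2+1}{2m^2}\ge\frac1{4m}\ge\frac{\epsilon^{1/3}}{22}.$$

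**(d)** Let $\mathcal Y=(-1,m)$ with $m\ge3$. Let $X=(B,J)$ be uniform on $\{0,1\}\times\{0,\dots,m-1\}$. Write $N_j$ for the uniform law on $(j,j+1)$, with indices modulo $m$, and $\bar N$ for their average. Let $Q_0,Q_1$ have positive densities on $(-1,0)$ and different CDF values at $-1/2$. For small $\eta>0$, set

$$h[X]=\eta Q_B+\eta\bar N+(1-2\eta)\frac{N_J+N_{J+1}}2,\qquad h^*[X]=\eta Q_B+\eta\bar N+(1-2\eta)N_{J+B}.$$

These two laws have the same average given $B$, and also given $J$. Each $U_s$ is a function of $B$ for $s\le0$ and of $J$ for $s\ge0$. Hence $h$ is reliable.

It is also average-calibrated. For $c<\eta$, the quantile $q_X(c)$ lies in $(-1,0)$, where the two CDFs agree. For $c\ge\eta$, it is a function of $J$, so $\Pr[Y\le q_X(c)\mid J]=c$.

For $J\ne m-1$, we have $\mathbb E[Z\mid B,J]\to1/4+B/2$ as $\eta\to0$. The sets $\{B=0\}$ and $\{B=1\}$ are a group in $\mathcal T_1$ and its complement. Since $e(G)/\Pr[G]\ge|\mathbb E[Z\mid G]-1/2|$, taking $m$ large and $\eta$ small gives $\mathrm{TCE}\ge1/2-\epsilon$.

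For the upper bound, let $h$ be average-calibrated and let $p=\Pr[G]\in(0,1)$. Then $D_{G^c}=-D_G$, and $D_G$ is Lipschitz with slopes in $[-p,1-p]$. On a maximal interval of length $\lambda$ where $D_G\ne0$, the graph of $|D_G|$ lies under a triangle of area $p(1-p)\lambda^2/2$. Summing gives $e(G)\le p(1-p)/2$, so $\mathrm{TCE}\le1/2$. ∎

## B.2 The Hierarchy Is Strict

Let $X=(B_0,\dots,B_k)$ consist of independent fair bits. On $(0,k+1)$, let $h[X]$ be piecewise linear, with value $j/(k+1)$ at each integer $j$ and value $(j+(1+B_j)/3)/(k+1)$ at $j+1/2$. Given $X$, let $Z$ be uniform on $(0,1/2)$ if the bits have even parity, and on $(1/2,1)$ otherwise.

Each CDF value depends on at most one bit, so any $k$ values are jointly independent of $Z$. The $k+1$ midpoint values reveal the parity. Thus $h$ is $k$-threshold calibrated but not $(k+1)$-threshold calibrated.

## B.3 Recalibration with the Unweighted Error

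Theorem 2 of [12] asserts that their recalibration procedure reaches $\mathrm{TCE}\le\epsilon$ in $O(1/\epsilon^2)$ iterations. The following example uses continuous forecasts with different supports, which their setting permits. Let $\Pr[X=j]=2^{-j}$ for $j\ge1$, and let $h[j]$ be uniform on $(j,j+1)$. Let $Y$ be uniform on the lower half of this interval for even $j$, and on the upper half for odd $j$.

At every iteration, the nonempty threshold groups are tails $\{j\ge j_0\}$. After finitely many iterations, all large $j$ have therefore received the same nondecreasing recalibration map $\phi$. For these inputs, $Z\le\phi(1/2)$ when $j$ is even and $Z\ge\phi(1/2)$ when $j$ is odd.

If $\phi(1/2)\le1/2$, a far tail $G$ starting at an even index has $\Pr[Z\le c\mid G]\ge2/3$ for all $c\ge1/2$. Otherwise, a far tail starting at an odd index has $\Pr[Z\le c\mid G]\le1/3$ for all $c\le1/2$. In both cases $\mathrm{TCE}\ge1/72$, so the procedure never stops when $\epsilon<1/72$.
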